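\documentclass[11pt]{article}
\usepackage[left=1in,right=1in,top=0.9in,bottom=0.9in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\mms}{\operatorname{MMS}}

\title{Sharp Limits on Four-Agent and Anchored\\
Ordinal Maximin-Share Allocations of Additive Goods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Schwerdtfeger proved that four agents with nonnegative additive valuations can
always receive their 1-out-of-5 maximin shares, using bundles anchored by one
top-ranked good each.  We establish the limits of this theorem and of its
method, for the same class of valuations.  For four agents, an
$\ell$-out-of-$d$ maximin-share allocation is guaranteed if and only if
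$d>4\ell$.  The positive half holds even when one prescribed agent demands her
proportional share and another her exact maximin share.  For $n$ agents who
must each receive one of their $n$ best goods, the least $d$ with a
1-out-of-$d$ guarantee is $(7/6+o(1))n$; for identical valuations it is
exactly $\lceil(7n-1)/6\rceil$.  Finally, for $n\geq3$, Schwerdtfeger's
balanced residual lemma holds precisely when $d\geq\lceil3n/2\rceil-1$, and no
fixed family of permitted bundles satisfies such a lemma for
$d<(18n-2)/17$.
\end{abstract}

\section{Introduction}

An agent who splits a set of goods into $d$ bundles and is left with the worst
$\ell$ of them can secure a value known as her $\ell$-out-of-$d$ maximin share
(MMS)~\cite{budish,bnt}.  With $n$ agents, the natural demand is the
1-out-of-$n$ share, also called the exact MMS.  These demands can be
incompatible even for additive valuations~\cite{kpw}, so one asks how close to
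$1/n$ the ratio $\ell/d$ may be.

Hosseini, Searns, and Segal-Halevi showed that
$d=\lfloor(\ell+\frac12)n\rfloor$ always suffices, and asked whether
$d=\ell n+1$ does~\cite{hss}.  For $\ell=1$, the sufficient denominator was
lowered for large $n$ to $4\lceil n/3\rceil$ by Akrami, Garg, Sharma, and
Taki~\cite{agst}, to $n+O(\sqrt{n\log n})$ by Ezra and Garbuz~\cite{eg}, and
to $n+O(\log^2n)$ by Feige and Grinberg~\cite{fg}.  Farhat showed that $n+1$
fails for large $n$~\cite{farhat}.  For four agents, however,
Schwerdtfeger proved that $d=5$ suffices~\cite{sch}.

His proof works with goods in a common order.  The $n$ best goods are
\emph{anchors}, and a bundle is \emph{balanced} when it has exactly one of
them.  The key step is a residual lemma: after some balanced bundles that an
agent rejects are given away, she can divide the rest into enough acceptable
balanced bundles.  Its hardest case separates anchors that share a cell of her
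maximin partition.  The paper ends by pointing to what an extension would
need, namely a repair for many such collisions and a residual lemma for more
agents.

We locate the limits of the theorem, of the repair, and of the lemma.  For four
agents, every ratio $\ell/d<1/4$ can be guaranteed, and no pair with
$\ell/d\geq1/4$ can.  This answers the question of~\cite{hss} for $n=4$ and
all $\ell$; their bound was $4\ell+2$.  Moreover, only two agents need to
relax their demands.  The other two can receive a proportional share and an
exact MMS, which strengthens~\cite{sch} already at $\ell=1$.

Repairing collisions costs one extra cell for every six anchors.  A single
agent can always form $n$ acceptable balanced bundles from $d$ acceptable
cells if and only if $d\geq(7n-1)/6$, and $7/6$ remains the right constant
when valuations differ.  The constructions in~\cite{hss,agst,sch} all give
each agent one anchor of the ordered instance.  No construction with this
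feature can therefore approach the bounds of~\cite{eg,fg}, or reach $n+1$ for
any $n\geq8$.  The number $\lceil(7n-1)/6\rceil$ also occurs in work of
Hosseini and Pathak~\cite{hp}, as a denominator compatible with EFX for
bivalued valuations.  Our extremal instance is bivalued for even $n$, but our
upper bound allows arbitrary additive values.

The residual lemma stops sooner: with $d=n+1$ it is false for every $n\geq5$.
Goods worth just under one half are a familiar obstruction to balanced Lone
Divider (compare~\cite{hss}), and our contribution on this point is the exact
threshold.  We then show that replacing balance by any other fixed restriction
still leaves a linear loss.  For the limits of unrestricted Lone Divider, see
\cite{ahsh,hss} in the ordinal setting and~\cite{qin} in the multiplicative
one.

Two single-agent lemmas supply the upper bounds that match the first two
limits.  One says that, of two disjoint rejected bundles, at least one can be
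removed without preventing a three-way division.  It takes the place of
anchors in the four-agent proof.  The other says that a balanced bundle,
once given an anchor-free cell, can become acceptable and pass half of its own
former value to another bundle.  It handles all collision patterns together.

\section{Model}

There are $n$ agents and a finite set $M$ of indivisible goods.  Every
valuation in this paper is nonnegative and additive.  An allocation is a
partition $(A_1,\ldots,A_n)$ of $M$, and parts of a partition may be empty.
For integers $1\leq\ell\leq d$, put
\[
  \mms_i^{\ell,d}
  =\max_{(P_1,\ldots,P_d)}\;\min_{|J|=\ell}\;\sum_{j\in J}v_i(P_j),
\]
where the maximum runs over the $d$-partitions of $M$.  An $\ell$-out-of-$d$
MMS allocation has $v_i(A_i)\geq\mms_i^{\ell,d}$ for all $i$.  Merging the two
best cells of a partition shows that
$\mms_i^{\ell,d}\geq\mms_i^{\ell,d+1}$.

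\begin{theorem}[Four agents]\label{thm:four}
Let $n=4$.
\begin{enumerate}
\item[(a)] For every $\ell\geq1$, some instance has no $\ell$-out-of-$4\ell$
MMS allocation.
\item[(b)] Every instance has an allocation with
\[
  v_1(A_1)\geq\tfrac14v_1(M),\qquad
  v_2(A_2)\geq\mms_2^{1,4},\qquad
  v_i(A_i)\geq\max_{\ell\geq1}\mms_i^{\ell,4\ell+1}\quad(i=3,4).
\]
\end{enumerate}
\end{theorem}

The maximum in (b) is attained, since each share is the value of one of
finitely many bundles.

For the remaining results assume $|M|\geq n$.  An allocation is
\emph{anchored} if each agent receives a good that she values at least as much
as her $n$th best good.

\begin{theorem}[The cost of anchors]\label{thm:anchors}
For $n\geq2$, let $\alpha(n)$ be the least $d$ such that every $n$-agent
instance has an anchored 1-out-of-$d$ MMS allocation.  Define
$\alpha_{\rm id}(n)$ in the same way for identical valuations.  Then
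\[
  \left\lceil\frac{7n-1}{6}\right\rceil
  =\alpha_{\rm id}(n)\leq\alpha(n)\leq\left(\frac76+o(1)\right)n.
\]
\end{theorem}

A valuation $v$ on $g_1,\ldots,g_m$ is \emph{ordered} if
$v(g_1)\geq\cdots\geq v(g_m)$.  The anchors are $g_1,\ldots,g_n$, and a
balanced bundle contains exactly one anchor.  Unless another target is
specified, a bundle is \emph{acceptable} if its value is at least one and
\emph{rejected} otherwise.  A \emph{$d$-witness} is a partition of $M$ into
$d$ acceptable cells.  It is a \emph{unit} witness if all cells have value
exactly one.

Let $\mathcal R(n,d)$ be the following statement.  For every ordered valuation
with a unit $d$-witness and every $0\leq k<n$, the goods left after removing
any $k$ disjoint rejected balanced bundles can be partitioned into $n-k$
acceptable balanced bundles.  The residual lemma of~\cite{sch} is
$\mathcal R(4,5)$.

\begin{theorem}[Residual lemmas]\label{thm:residual}
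Let $n\geq3$.
\begin{enumerate}
\item[(a)] $\mathcal R(n,d)$ holds if and only if $d\geq\lceil3n/2\rceil-1$.
\item[(b)] Suppose $0\leq6(d-n)<\lfloor d/3\rfloor$.  There are ordered
valuations $u,v$ on the same goods, each with a unit $d$-witness, with the
following property.  Any $n$ disjoint $u$-acceptable bundles include $k$
bundles, for some $0<k<n$, that $v$ rejects and whose removal leaves no $n-k$
disjoint $v$-acceptable bundles.
\end{enumerate}
\end{theorem}

Under the hypothesis of (b), the statement $\mathcal R(n,d)$ stays false if
balanced bundles are replaced by any family depending only on $n,d,m$.
Indeed, its case $k=0$ would supply $n$ permitted bundles for $u$, and some of
these would violate it for $v$.  The hypothesis holds whenever
$n\leq d<(18n-2)/17$.  For $d<n$ the total value is already too small.

\section{Proof}

The first two subsections treat four agents.  The next two determine the cost
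of anchors, first for one valuation and then for many.  The last concerns
residual lemmas.

\subsection{Two rejected bundles}

We start with the structure of a set that has ample value but cannot be
divided three ways.

\begin{lemma}[Three-way obstruction]\label{lem:obstruction}
Let $\ell\geq1$ be an integer and let $w$ value every good at most one.
Suppose that $w(R)>3\ell+1$ and that $R$ has no partition into three bundles
of value at least $\ell$.  Then there are a partition $(L,S)$ of $R$, a number
$\delta>0$, and an integer $q\geq1$ such that:
\begin{enumerate}
\item[(i)] $w(S)<\delta$;
\item[(ii)] any two goods of $L$ have total value greater than one;
\item[(iii)] $L$ contains $2q+1$ goods, each of value greater than $1/2$, such
that the deficits $1-w(g)$ of any $2q$ of them sum to at least $2\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $\ell$ as the target.  A minimal acceptable subset of $R$ has value below
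$\ell+1$, so its complement is acceptable too.  Among partitions $(X,Y,Z)$ of
$R$ with $Y$ and $Z$ acceptable, choose one that maximizes $w(X)$ and then
$|X|$.  By hypothesis $w(X)<\ell$, so $W=Y\cup Z$ has value greater than
$2\ell+1$.

Call a bipartition of $W$ \emph{valid} if both parts are acceptable.  Let
$(Y',Z')$ be valid, with values $\ell+y$ and $\ell+z$, so that $y+z>1$.  Both
parts are minimal acceptable sets, since otherwise a good could move to $X$.
Hence
\begin{equation}\label{eq:excess}
  w(g)>y\quad(g\in Y'),\qquad w(h)>z\quad(h\in Z').
\end{equation}
Exchanging $g\in Y'$ with $h\in Z'$ leaves each part with value greater than
$\ell+y+z-1>\ell$, and so gives another valid bipartition.  By repeated
exchanges, every bipartition of $W$ with part sizes $|Y|$ and $|Z|$ is valid.
Minimality then forces $|Y|=|Z|$.  Write $q+1$ for this size.

List $W$ as $h_1,\ldots,h_{2q+2}$ in nonincreasing order of value.  We may
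assume $Z=\{h_1,\ldots,h_{q+1}\}$, so $w(Z)>\ell+1/2$.  In particular
$q\geq\ell$.  Put
\[
  \delta=\ell-w(\{h_1,\ldots,h_q\}),
\]
which is positive by minimality of $Z$.  From $1\geq w(h_{q+1})>\delta+1/2$ we
get $\delta<1/2$ and $w(h_{q+1})>2\delta$.

Let $S=\{g\in X:w(g)<w(h_{q+1})\}$ and $L=R\setminus S$.  No subset of $X$ has
value in $[\delta,w(h_{q+1}))$, because trading it for $h_{q+1}$ would keep
$Z$ acceptable and increase $w(X)$.  Every good of $S$ is therefore worth less
than $\delta$.  If $w(S)\geq\delta$, a minimal subset of $S$ reaching $\delta$
would have value in $[\delta,2\delta)$, which is excluded.  This proves (i).

The goods $h_{2q+1},h_{2q+2}$ are two least valuable goods of $L$.  Some valid
bipartition separates them, so \eqref{eq:excess} gives (ii).  It follows that
$h_1,\ldots,h_{2q+1}$ are each worth more than $1/2$.  Their deficits are
nondecreasing, and the first $q$ sum to $q-\ell+\delta\geq\delta$.  This
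proves (iii).
\end{proof}

Removing one rejected bundle can create this obstruction.  Two disjoint
rejected bundles cannot both do so.

\begin{lemma}[Two rejected bundles]\label{lem:two}
Let $t$ be the $\ell$-out-of-$(4\ell+1)$ share of a valuation $v$.  If
$D_1,D_2$ are disjoint and each has value below $t$, then $M\setminus D_1$ or
$M\setminus D_2$ has a partition into three bundles of value at least $t$.
\end{lemma}

\begin{proof}
Take a partition attaining $t$, with cell values
$p_1\leq\cdots\leq p_{4\ell+1}$.  As $t>0$, we can scale $v$ so that
$p_\ell=1$.  In every cell with $p_j>1$, divide the values by $p_j$.  To every
cell with $p_j<1$, add a dummy good of value $1-p_j$.  This gives a valuation
$w$ on an enlarged set $M'$ with $4\ell+1$ cells of value exactly one.  We
have $w\leq v$ on $M$, and the dummies have total value $\ell-t\geq0$.  Thus
$w(D_j)<\ell$, and a bundle of $w$-value at least $\ell$ has $v$-value at
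least $t$ once its dummies are deleted.

It is therefore enough to divide one of the sets $R_j=M'\setminus D_j$ into
three bundles of $w$-value at least $\ell$.  Suppose both attempts fail.
Lemma~\ref{lem:obstruction} gives $L_j,S_j,\delta_j$ for $j=1,2$, and we may
assume $\delta_1\geq\delta_2$.

The $2q+1$ goods of $L_1$ from (iii) lie in different cells.  Call the other
goods of these cells \emph{companions}.  By (ii), no companion belongs to
$L_1$.  Every companion is worth less than $1/2$, so (ii) also shows that at
most one belongs to $L_2$.  Since $R_1\cup R_2=M'$, there are $2q$ of these
cells whose companions all lie in $S_1\cup S_2$.  The companions in a cell are
worth exactly the deficit of its large good.  Consequently
\[
  2\delta_1\leq w(S_1\cup S_2)<\delta_1+\delta_2,
\]
a contradiction.
\end{proof}

\subsection{The four-agent threshold}

The counterexample adapts the row-and-column perturbation of Kurokawa,
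Procaccia, and Wang~\cite{kpw}.

\begin{proof}[Proof of Theorem~\ref{thm:four}(a)]
Let $K=4\ell$ and let the goods be the positions of a $K\times K$ matrix.
Consider valuations $w(i,j)=1+z_{ij}$, where $z$ ranges over the linear space
of matrices with zero row and column sums.  For each set $S$, the expression
$w(S)-\ell K$ is affine in $z$.

Suppose it vanishes identically.  Then $|S|=\ell K$.  Testing matrices
supported on the corners of a rectangle shows that the indicator $\chi$ of $S$
satisfies
\[
  \chi(i,j)-\chi(i,j')=\chi(i',j)-\chi(i',j')
  \qquad\text{for all }i,i',j,j'.
\]
If some row of $\chi$ contains both a zero and a one, this forces every other
row to equal it.  Hence $S$ is a union of $\ell$ columns or of $\ell$ rows.
By avoiding finitely many proper affine subspaces, we can fix $z$ with all
$|z_{ij}|<1/2$ so that these unions are the only sets of $w$-value $\ell K$.

Let $E$ be the matrix with first row $(-1,\ldots,-1,K-1)$ and zeros elsewhere.
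Agents 1 and 2 have valuation $w+\eta E$, and agents 3 and 4 have valuation
$w+\eta E^{\mathsf T}$.  Choose $\eta>0$ so small that all values are positive
and that every set with $w(S)<\ell K$ is worth less than $\ell K$ to everyone.
Each row is worth $K$ to agents 1 and 2, and each column is worth $K$ to
agents 3 and 4.  All four shares therefore equal $\ell K$.

An allocation meeting the shares has $w(A_i)\geq\ell K$ for all $i$, with
equality because $w(M)=4\ell K$.  Every row meets every column, so the bundles
are all unions of columns or all unions of rows.  In the first case, one of
agents 1 and 2 misses the last column and receives only $\ell(K-\eta)$.  In
the second case the same happens to agent 3 or 4.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:four}(b)]
Let $t_i$ be the target of agent $i$ in the statement.  All agents have
$v_i(M)\geq4t_i$.  For $i\in\{3,4\}$, let $\mu_i$ be the value of her best
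good.  In a partition attaining $t_i$, the $4\ell$ cells that avoid this good
form four groups worth at least $t_i$ each.  Thus $v_i(M)\geq4t_i+\mu_i$.

This gives a \emph{finishing rule}.  Suppose two agents hold disjoint
acceptable bundles, the other two reject both bundles, and one of the latter
is an agent $i\in\{3,4\}$.  She values the remainder at least $2t_i+\mu_i$.  A
minimal acceptable subset is worth at most $t_i+\mu_i$ to her, so she can cut
the remainder into two acceptable parts.  The other waiting agent values the
remainder at least twice her target and chooses first.  Everyone is then
satisfied.

Let agent 2 partition $M$ into four cells that she accepts.  Each of agents
$1,3,4$ accepts at least one cell.  If they can take distinct acceptable
cells, agent 2 takes the last.  Otherwise Hall's theorem leaves two cases.

In the first case, the three agents together accept at least three cells, but
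two of them accept only one common cell $P$.  The third takes an acceptable
cell other than $P$, and agent 2 takes another cell other than $P$.  The
finishing rule applies.

In the second case, two cells are rejected by all of $1,3,4$.  By
Lemma~\ref{lem:two}, one of them, say $D$, has a complement that agent 3 can
divide into three acceptable bundles.  Give $D$ to agent 2.  Agents 1 and 4
value $M\setminus D$ at least three times their targets, so each accepts one
of the three bundles.  If they can take distinct acceptable bundles, agent 3
takes the last.  If not, both accept only the same bundle.  Agent 3 takes a
different one, and the finishing rule applies again.
\end{proof}

\begin{corollary}[All ordinal shares for four agents]\label{cor:four}
For integers $1\leq\ell\leq d$, every four-agent instance with nonnegative
additive valuations has an $\ell$-out-of-$d$ MMS allocation if and only if
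$d>4\ell$.
\end{corollary}

\begin{proof}
Grouping cells gives $\mms_i^{\ell,4\ell}\leq\mms_i^{1,4}\leq v_i(M)/4$.
Both directions now follow from Theorem~\ref{thm:four} and monotonicity in
$d$.
\end{proof}

\subsection{Repairing many collisions}

Fix an ordered valuation $v$ and return to the target one.  A witness cell is
\emph{free} if it has no anchor, and a \emph{collision} if it has at least
two.  The \emph{weight} of a balanced bundle $B$ is $\min\{v(B),1\}$.

\begin{lemma}[Donating half]\label{lem:half}
Let $B$ be a balanced bundle of weight $x$, and let $U$ be a free cell
disjoint from $B$.  There is $Q\subseteq U$ such that $v(Q)\geq x/2$ and
$B\cup(U\setminus Q)$ is acceptable.
\end{lemma}

\begin{proof}
If $x=1$, take $Q=U$.  Otherwise $v(B)=x$, and every good of $U$ is worth at
most $x$ because $B$ contains an anchor.  If some good of $U$ is worth at
least $x/2$, let $Q$ consist of that good.  If none is, collect goods until
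their value first reaches $x/2$.  In both cases $x/2\leq v(Q)\leq x$, so
$v(B)+v(U)-v(Q)\geq1$.
\end{proof}

\begin{lemma}[Balanced partition]\label{lem:balanced}
If an ordered valuation has a $d$-witness with $d\geq(7n-1)/6$, then $M$ has a
partition into $n$ acceptable balanced bundles.
\end{lemma}

\begin{proof}
Keep the cells with exactly one anchor.  Split each collision arbitrarily into
balanced bundles, its \emph{cores}.  The weights of the cores of one collision
sum to at least one.

Consider a group of $c$ collisions with $a$ anchors in total.  In each of the
following cases, $a-c+1$ free cells suffice to make all its cores acceptable.
We designate $c-1$ cores as receivers.  Every other core takes a free cell and
donates a set as in Lemma~\ref{lem:half}.
\begin{enumerate}
\item If $c=1$, there is no receiver and nothing to prove.
\item If $c=2$, choose any receiver, of weight $y$.  The other cores have
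total weight at least $2-y$, so they donate at least $1-y/2\geq1-y$.
\item Suppose $c=3$ and two of the collisions have exactly two anchors each.
Let their cores have weights $x\leq y$ and $x'\leq y'$, labeled so that
$y\geq y'\geq1/2$.  The receivers are the cores of weights $y$ and $y'$.  The
two lighter cores donate at least
\[
  \frac{x+x'}2\geq\frac{(1-y)+(1-y')}2\geq1-y
\]
to the first receiver.  The cores of the third collision donate at least
$1/2\geq1-y'$ to the second.
\end{enumerate}

Group the two-anchor collisions in threes and the larger collisions in pairs.
Each such group has at least six anchors.  At most two collisions of the first
kind and one of the second are left.  If any are left, they form one more
group, which has at least two anchors and falls under one of the three cases.
The number $\gamma$ of groups thus satisfies $6(\gamma-1)+2\leq n$.  Hence
$\gamma-1<(n-1)/6\leq d-n$, and so $\gamma\leq d-n$.

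Suppose there are $C$ collisions overall, containing $A$ anchors.  The repairs
use $A-C+\gamma$ free cells, while the witness has
$d-(n-A)-C=A-C+(d-n)$ of them.  This is enough.  All unused goods are
nonanchors and can be added to any bundle.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:anchors} for identical valuations]
Let $d=\lceil(7n-1)/6\rceil$.  If the common share is zero, any partition into
$n$ balanced bundles will do.  Otherwise scale the share to one and apply
Lemma~\ref{lem:balanced}.

For the lower bound, monotonicity lets us consider only $d\geq n$.  Put
$p=\lfloor n/2\rfloor$ and take
\[
  n-2p\ \text{goods of value }1,\qquad
  2p\ \text{goods of value }\tfrac12,\qquad
  3(d-n+p)\ \text{goods of value }\tfrac13.
\]
These form $d$ unit cells, so the share is one.  Exactly $n$ goods are worth
at least $1/2$, and an anchored allocation gives one of them to each agent.
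Each of the $2p$ agents holding a half needs two thirds in addition.
Therefore $3(d-n+p)\geq4p$, which gives $d\geq n+p/3\geq(7n-1)/6$.
\end{proof}

\subsection{From one valuation to many}

Clearly $\alpha(n)\geq\alpha_{\rm id}(n)$.  For the asymptotic upper bound we
combine Lemma~\ref{lem:balanced} with a simplified form of the rounding scheme
of Ezra and Garbuz~\cite{eg}.  The blocks, the shift, and the compensation for
the tail follow their approach.  We shift anchors separately from the other
goods in order to preserve balance.

\begin{proof}[Proof of the upper bound on $\alpha(n)$]
Fix $0<\varepsilon\leq1/6$ and set
\[
  b=\lceil\varepsilon n\rceil,\qquad
  J=\lceil\varepsilon^{-2}\rceil,\qquad
  d=\lceil(7n-1)/6\rceil+7b.
\]
It suffices to prove $\alpha(n)\leq d$ for all sufficiently large $n$.

We use the standard reduction to ordered instances~\cite{bl}.  Let each agent
value $g_r$ as she values her $r$th best original good.  Given an allocation
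of these ranks, let the holder of $g_r$ pick her favorite remaining original
good at step $r$.  It is worth at least $g_r$ to her.  Balanced bundles of
ranks thus yield an anchored allocation with no loss of value.

If all shares are zero, we are done.  Otherwise scale every positive share to
one, and let each zero-share agent use the ordered valuation of a
positive-share agent.  Append worthless ranks if necessary, so that there are
at least $Jb$ nonanchors; they are deleted at the end.

An agent's $d$-witness has at least $d-n\geq7b$ free cells.  Set $7b$ of them
aside and apply Lemma~\ref{lem:balanced} to the other cells.  She now has
$n+7b$ disjoint acceptable sets, each with at most one anchor.  Call them her
\emph{options}.

Divide the anchors into consecutive blocks of size $b$, the last possibly
smaller.  Divide the first $Jb$ nonanchors into $J$ consecutive blocks of size
$b$.  The remaining goods form the tail $T$.  For an option $B$ of agent $i$,
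put $\lambda_i(B)=v_i(B\cap T)/v_i(T)$, or zero if $v_i(T)=0$.  Delete the
option if it
\begin{enumerate}
\item meets the first anchor block or the first nonanchor block;
\item contains more than $J$ goods from the nonanchor blocks; or
\item has $\lambda_i(B)>1/b$.
\end{enumerate}
By disjointness, these rules delete at most $2b$, $b$, and $b$ options,
respectively.  At least $n+3b$ remain.

Each agent independently selects a uniformly random remaining option $B_i$.
Write $\lambda_i=\lambda_i(B_i)$, and let $X_C=\sum_i|B_i\cap C|$ count the
requests for goods in a block $C$.  Since
$n/(n+3b)\leq1/(1+3\varepsilon)\leq1-2\varepsilon$,
\[
  \mathbb E X_C\leq(1-2\varepsilon)b,
  \qquad
  \mathbb E\sum_i\lambda_i\leq1-2\varepsilon.
\]
The summands lie in $[0,J]$ and $[0,1/b]$, so the variances are at most $Jb$
and $1/b$.  The number of blocks is bounded in terms of $\varepsilon$.  For
large $n$, Chebyshev's inequality and a union bound give a selection with
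\[
  X_C\leq(1-\varepsilon)b\quad\text{for every block }C,
  \qquad \sum_i\lambda_i\leq1.
\]

Serve the requests for each block with distinct goods from the preceding block
of the same kind.  The two first blocks have no requests, so this is possible.
Agent $i$ obtains value at least $v_i(B_i\setminus T)$ and at most one anchor.
At least $J\varepsilon b\geq n$ goods of the nonanchor blocks are unused.
Give one of these to each agent as compensation.

Write the tail in order as $h_1,\ldots,h_s$.  For $1\leq j\leq\lambda_is$,
give agent $i$ a claim with deadline $\lceil j/\lambda_i\rceil$.  The number
of claims with deadline at most $r$ is
$\sum_i\lfloor\lambda_ir\rfloor\leq r$.  Serving claims in order of deadline
therefore gives agent $i$ a set $T_i$ containing at least
$\lfloor\lambda_ir\rfloor$ of the first $r$ tail goods, for every $r\leq s$.
With $v_i(h_{s+1})=0$, summation by parts yields
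\[
  v_i(T_i)\geq\sum_{r=1}^s(\lambda_ir-1)\bigl(v_i(h_r)-v_i(h_{r+1})\bigr)
  =v_i(B_i\cap T)-v_i(h_1).
\]
Her compensation is worth at least $v_i(h_1)$, so her total is at least
$v_i(B_i)\geq1$.  Give one unused anchor to each agent who has none, and
distribute the unused nonanchors arbitrarily.  All bundles are now acceptable
and balanced.
\end{proof}

\subsection{Limits of residual partitions}

The positive half of Theorem~\ref{thm:residual}(a) caps the values of
nonanchors before filling.  Hosseini and Pathak use a related capping
argument~\cite{hp}.

\begin{proof}[Proof of Theorem~\ref{thm:residual}(a)]
Suppose first that $d<\lceil3n/2\rceil-1$, that is, $2d\leq3n-3$.  If $d<n$,
the case $k=0$ fails for lack of value.  Otherwise let $\eta=1/(4d)$ and take
$d$ cells with values $(\frac12-\eta,\frac12-\eta,2\eta)$.  One anchor
together with all the goods of value $2\eta$ is a balanced bundle of value
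$1-\eta$.  Its removal leaves $2d-1<3(n-1)$ goods, and an acceptable bundle
needs three of them.  So $\mathcal R(n,d)$ fails.

Now suppose $2d\geq3n-2$.  As $n\geq3$, this implies $d\geq(7n-1)/6$, and
Lemma~\ref{lem:balanced} settles $k=0$.  For $k\geq1$, put
$\theta=\min\{1/2,\,1-v(g_n)\}$.  Obtain $w$ from $v$ by capping the value of
every nonanchor at $\theta$.  We claim that
\begin{equation}\label{eq:capped}
  w(M)\geq n+2\theta(d-n).
\end{equation}
If $v(g_n)\leq1/2$, then $w=v$ and equality holds.  Otherwise the anchors lie
in $n$ different unit cells.  The other goods of those cells are worth at most
$\theta$, so those cells keep value one.  Each free cell keeps value at least
$2\theta$.  This is clear if none, or at least two, of its goods are lowered.
If exactly one is lowered, the other goods were worth at least
$1-v(g_n)=\theta$ and are unchanged.  This proves \eqref{eq:capped}.

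We have $2(d-n)\geq n-2\geq n-k-1$.  After the $k$ rejected bundles are
removed, there are thus $j=n-k$ anchors left, and the remaining $w$-value is
at least $j+(j-1)\theta$.  Since anchors are worth at most one, any single
anchor together with all remaining nonanchors has $w$-value at least one.  If
$j>1$, add nonanchors to one anchor until that value is reached, and remove
the resulting bundle.  It has $w$-value at most $1+\theta$, so the same bound
on the remainder holds with $j-1$ in place of $j$.  When $j=1$, take all that
remains.  Every bundle formed is acceptable because $v\geq w$.
\end{proof}

The last example shows why changing the restriction cannot remove the linear
loss.  The first divider wastes value if she mixes small goods with large
ones.  If she keeps them apart, the second divider may lose the small goods
that she needs.

\begin{proof}[Proof of Theorem~\ref{thm:residual}(b)]
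Put $t=\lfloor d/3\rfloor\geq1$ and $\eta=1/(3t+1)$.  There are four kinds of
goods, listed in order.  The rows $\pi$ and $\rho$ are additive prices used
only for counting.
\[
\begin{array}{c|cccc}
  \text{number of goods} & d-3t & t & 2t & 3t\\ \hline
  u    & 1 & 1      & 1/2    & 1/3\\
  v    & 1 & 1-\eta & 1-\eta & \eta\\ \hline
  \pi  & 1 & 1      & 1/2    & 1/4\\
  \rho & 1 & 1/2    & 1/2    & 1/2
\end{array}
\]
Both valuations are ordered and have unit $d$-witnesses.  Call the goods in
the last column \emph{light}.

Take any $n$ disjoint $u$-acceptable bundles, and let $k$ of them consist
entirely of light goods.  Each of these $k$ bundles has at least three goods,
so its $\pi$-price is at least $3/4$.  Each of the others contains a good of
$u$-value one, or two halves, or a half and two light goods.  Its $\pi$-price
is therefore at least one.  Since $\pi(M)=d-t/4$, we obtain
$n-k/4\leq d-t/4$, and hence
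\[
  k\geq t-4(d-n)>2(d-n)\geq0.
\]
Also $k\leq t<d-t/6<n$.

All light goods together have $v$-value below one, so $v$ rejects these $k$
bundles.  Since $\rho(M)=d$, their removal leaves $\rho$-price at most
$d-3k/2<n-k$.  Every $v$-acceptable bundle has $\rho$-price at least one, so
the remainder does not contain $n-k$ disjoint ones.
\end{proof}

\section{Discussion}

Corollary~\ref{cor:four} decides every ordinal share that four additive agents
might demand in common.  When their demands may differ,
Theorem~\ref{thm:four} shows that two agents can keep their exact MMS, while
all four cannot.  We do not know whether three can keep it when the fourth
asks for her 1-out-of-5 share.

At denominator $n+1$, the ingredients of~\cite{sch} fail at different points.
The balanced residual lemma fails from five agents on.  A single agent can
still repair all collisions for up to seven agents, but from eight on an
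anchored allocation may not exist.  From twenty on, no fixed family of bundles
has a residual lemma; we do not claim that twenty, or the constant $18/17$, is
best possible.  The size of the gap $\alpha(n)-\alpha_{\rm id}(n)$, which we
show to be $o(n)$, also remains open.

Theorem~\ref{thm:residual}(b) concerns lemmas that must survive the removal of
arbitrary permitted bundles that the next divider rejects.  It leaves room for
procedures that consult her before deciding which bundles to remove.
Lemma~\ref{lem:two} is of this kind, and for four agents a choice between two
bundles is enough to reach the optimal threshold.

\end{document}
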